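\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{cor}{\bf Corollary}
\theoremstyle{definition}
\newtheorem{example}{\bf Example}
\newtheorem{rem}{\bf Remark}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\begin{document}
\title{Lower and upper bounds for the inexact TTSCSP method for complex symmetric systems of linear equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} We study the inexact two-parameter two-step scale-splitting (ITTSCSP) method, whose subsystems are solved by conjugate gradients (CG) from a zero initial guess. Let $\delta<1$ bound the convergence factors of the two exact half-steps, let $\kappa$ measure the conditioning of the subsystems, and let $\epsilon\leqslant 1/4$ be the relative residual tolerance of CG. Whenever $\delta^2\epsilon^2\kappa\geqslant 50$, we construct a system of order three on which the exact method has spectral radius at most $\delta^2$, while every inexact half-step retains a fraction at least $1-26/(\delta^2\epsilon^2\kappa)$ of the residual norm. For $\delta$ below a small absolute constant we prove an upper bound of the same order. It rests on a second result: for such $\delta$, the method converges for every condition number and every sequence of positive inner iteration counts. Two examples of divergence show that the smallness of $\delta$ can be replaced neither by $\delta<1$ nor by the smallness of the spectral radius.

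\section{Introduction}\label{Sec1}

Let $W,T\in\mathbb{R}^{n\times n}$ be symmetric, with $W$ positive definite and $T$ positive semidefinite. We are concerned with the linear system
\begin{equation}\label{system}
Au=(W+iT)u=b,\qquad u,b\in\mathbb{C}^n,
\end{equation}
which occurs, for instance, in frequency response analysis and in implicit time stepping. Many iterations reduce \eqref{system} to a sequence of real symmetric positive definite (SPD) systems. Among them are the PMHSS method of Bai, Benzi and Chen \cite{BBC}, the scale-splitting method of Hezari, Salkuyeh and Edalatpour \cite{HSE}, its two-step version \cite{Sal}, and later variants such as \cite{LCHX,WZ}. Salkuyeh and Siahkolaei \cite{SS} proposed the following one.

\medskip
\noindent{\bf The TTSCSP iteration method}: Given $\alpha,\beta>0$ and $u^{(0)}$, solve in turn
\[
\begin{cases}
(\alpha W+T)u^{(k+\frac12)}=i(W-\alpha T)u^{(k)}+(\alpha-i)b,\\
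(W+\beta T)u^{(k+1)}=i(\beta W-T)u^{(k+\frac12)}+(1-\beta i)b.
\end{cases}
\]

Let $\mu_1\leqslant\dots\leqslant\mu_n$ be the eigenvalues of $W^{-1}T$. The two half-steps have the convergence factors
\[
\sigma_1=\max_j\frac{|1-\alpha\mu_j|}{\alpha+\mu_j},\qquad
\sigma_2=\max_j\frac{|\mu_j-\beta|}{1+\beta\mu_j},
\]
and the iteration matrix satisfies $\rho(\mathcal G_{\alpha,\beta})\leqslant\sigma_1\sigma_2$. By \cite[Theorem 2]{SS}, this bound is minimized by
\[
\alpha^*=\frac{1-\mu_1\mu_n+\sqrt{(1-\mu_1\mu_n)^2+(\mu_1+\mu_n)^2}}{\mu_1+\mu_n},\qquad \beta^*=\frac1{\alpha^*}.
\]
For these parameters $\sigma_1=\sigma_2=\sqrt{\rho(\mathcal G_{\alpha^*,\beta^*})}$.

For large problems, the subsystems are solved by CG. To describe this version, put
\[
\omega_1=\frac{\alpha-i}{\sqrt{1+\alpha^2}},\qquad \omega_2=\frac{1-\beta i}{\sqrt{1+\beta^2}},\qquad \omega_jA=H_j+iK_j,
\]
with $H_j,K_j$ real. Then $H_1$ and $H_2$ are positive multiples of $\alpha W+T$ and $W+\beta T$, and $\|H_j^{-1/2}K_jH_j^{-1/2}\|=\sigma_j$. Here $\|\cdot\|$ is the Euclidean norm, and we write $\|x\|_H=(x^*Hx)^{1/2}$. From now on $k$ counts half-steps.

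\medskip
\noindent{\bf The ITTSCSP iteration method}: Given $u_0$, for $k=0,1,2,\ldots$ take $j=1$ if $k$ is even and $j=2$ if $k$ is odd, and proceed as follows.
\begin{enumerate}
\item Compute $r_k=b-Au_k$, and stop if $r_k=0$.
\item Obtain $z_k$ by $m_k\geqslant1$ steps of CG for $H_jz=r_k$, started from zero.
\item Set $u_{k+1}=u_k+\omega_jz_k$.
\end{enumerate}
We work in exact arithmetic, and CG is never continued after it has found the solution. An inner solve \emph{meets the tolerance} $\epsilon$ if
\begin{equation}\label{tol}
\|r_k-H_jz_k\|\leqslant\epsilon\|r_k\|.
\end{equation}
The \emph{standard rule} takes the smallest $m_k$ for which \eqref{tol} holds. Throughout the paper,
\[
\sigma_1,\sigma_2\leqslant\delta,\qquad \ell I\preceq H_1,H_2\preceq LI,\qquad \ell>0,\qquad \kappa=L/\ell .
\]

According to \cite[Section 3]{SS}, the ITTSCSP method converges if $\rho(\mathcal G_{\alpha,\beta})<1/\sqrt{\kappa(W)}$, where $\kappa(W)$ is the condition number of $W$, and the inner iteration counts are large enough. That analysis treats the inner error as a small perturbation. So do the analyses of other inner--outer schemes by Golub and Overton \cite{GO}, Golub and Ye \cite{GY}, Axelsson, Bai and Qiu \cite{ABQ}, and Bai, Golub and Ng \cite{BGN}. Applied to ITTSCSP, such arguments need a tolerance that decreases with $\kappa$, or an inner count that increases with it. Convergence for any number of inner steps is classical for stationary inner iterations on monotone matrices and $H$-matrices \cite{LRS,FS}, but that theory does not cover CG. On the other hand, the experiments in \cite{SS} use the fixed tolerance $10^{-2}$, with preconditioned CG, and report outer counts close to those of the exact method.

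We ask how much of this behaviour can be guaranteed, and obtain three answers.
\begin{itemize}
\item If $\delta$ is below an absolute constant $\delta_0$, no condition on $\kappa$ or on the inner counts is needed for convergence (Theorem \ref{Thm1}).
\item A fixed tolerance does not preserve the speed of the exact method. For $\delta\leqslant\delta_0$, $\epsilon\leqslant1/4$ and $\delta^2\epsilon^2\kappa\geqslant50$, the worst-case convergence factor under the standard rule is
\[
1-\Theta\Big(\frac1{\delta^2\epsilon^2\kappa}\Big)
\]
(Theorems \ref{Thm2} and \ref{Thm3}). The lower bound holds for every $\delta<1$ and uses the parameters $\alpha^*,\beta^*$.
\item Without the restriction on $\delta$, the method can diverge for arbitrarily small tolerances, although the exact method converges (Theorems \ref{Thm4} and \ref{Thm5}).
\end{itemize}

Two ingredients come from earlier work. For a CG residual polynomial $p$, we use $|p'(0)|$ as a time step, and we test orthogonality against $p$ with its smallest zero removed. Both devices are taken from Nemirovskii's analysis of CG for ill-posed problems \cite{Nem,Han}. The slow example contains the two-cycle of steepest descent studied by Akaike \cite{Aka} and Forsythe \cite{For}.

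Section \ref{Sec2} treats arbitrary inner iteration counts. Section \ref{Sec3} contains the upper and lower bounds for a fixed tolerance. The examples of divergence are in Section \ref{Sec4}, and Section \ref{Sec5} concludes the paper.

\section{ITTSCSP with an arbitrary number of inner steps}\label{Sec2}

We write $x\lesssim y$ if $x\leqslant Cy$ with an absolute constant $C$. For an SPD matrix $H$ and $0<t\leqslant\infty$, define the norm
\[
|g|_t=\big(g^*(H+t^{-1}I)^{-1}g\big)^{1/2}.
\]
Thus $|g|_\infty=\|g\|_{H^{-1}}$, and $|g|_t$ discounts the eigenvalues of $H$ below $1/t$. For $t\leqslant t'<\infty$ we have
\begin{equation}\label{norms}
|g|_t\leqslant|g|_{t'}\leqslant|g|_\infty,\qquad |g|_{t'}\leqslant\sqrt{t'/t}\,|g|_t,\qquad |g|_t\leqslant\sqrt t\,\|g\|.
\end{equation}
For a matrix $X$ with positive definite Hermitian part, $s>0$ and $t\geqslant0$, set
\[
\Phi_{s,t}(X;r)=\re\, v^*\Big(X+\frac1{8s}I\Big)^{-1}v,\qquad\text{where}\quad v=\Big(I+\frac t8X\Big)^{-1}r.
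\]
We first show that an inner solve of any length contracts these functionals when $X=H$, provided that $s$ and $t$ are shifted by a suitable time step $c$. We then perturb $X$ and sum the resulting errors.

\begin{lem}\label{Lem1}
Let $H\succeq\ell I$ be SPD and $r\ne0$. Let $z$ be the $m$th CG iterate for $Hz=r$ started from zero, $m\geqslant1$, and let $\theta_1\leqslant\dots\leqslant\theta_m$ be the Ritz values. Put
\begin{equation}\label{time}
c=\min\Big\{\sum_{j=1}^m\frac1{\theta_j},\ \frac1\ell\Big\}.
\end{equation}
Then the following hold.
\begin{enumerate}
\item[(i)] $\|z\|_H\leqslant\sqrt2\,|r|_c$.
\item[(ii)] $|z|_t\leqslant3c\,|r|_t$ for $t\geqslant c$.
\item[(iii)] For $s>0$, $t\geqslant0$ and $w=c/(s+c)$,
\[
\Phi_{s,t}(H;r-Hz)\leqslant\Big(1-\frac w8\Big)\Phi_{s+c,t+c}(H;r).
\]
\end{enumerate}
\end{lem}
\begin{proof}
Let $\mathcal K_m=\spn\{r,\ldots,H^{m-1}r\}$ and let $\widetilde H$ be the compression of $H$ to $\mathcal K_m$. Its eigenvalues are the $\theta_j$. We use the standard facts \cite{Saad} that $z\in\mathcal K_m$ and
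\[
r-Hz=p(H)r\perp\mathcal K_m,\qquad p(\lambda)=\prod_{j=1}^m(1-\lambda/\theta_j).
\]
In particular $\widetilde Hz=r$. Since $\theta_1\geqslant\ell$, we have $c\geqslant1/\theta_1$.

(i) We have $\|z\|_H^2\geqslant\theta_1\|z\|^2\geqslant\|z\|^2/c$. Hence
\[
\|z\|_H^2=z^*r\leqslant|r|_c\big(\|z\|_H^2+\|z\|^2/c\big)^{1/2}\leqslant\sqrt2\,|r|_c\|z\|_H .
\]

(ii) By (i), it suffices to show that $|z|_t\leqslant c(|r|_t+\|z\|_H)$. If $c=1/\ell$, this follows from $|z|_\infty\leqslant\|z\|_H/\ell$. Otherwise, the polynomial $(1-p(\lambda))/\lambda$ has the value $c$ at zero. Therefore
\[
z=c(r-H\eta)\quad\text{for some }\eta\in\mathcal K_{m-1},
\]
where $\mathcal K_0=\{0\}$. As $H\eta=\widetilde H\eta$, we get $\eta=(I-(c\widetilde H)^{-1})z$. The eigenvalues of $(c\widetilde H)^{-1}$ lie in $(0,1]$. So $|H\eta|_\infty=\|\eta\|_H\leqslant\|z\|_H$, and the claim follows.

(iii) Let $\nu$ be the spectral measure of $H$ for the vector $H^{-1/2}r$, and let
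\[
\psi_{s,t}(\lambda)=\frac{8s\lambda}{1+8s\lambda}\Big(1+\frac{t\lambda}8\Big)^{-2}.
\]
The two functionals in (iii) equal $\int\psi_{s,t}p^2\,d\nu$ and $\int\psi_{s+c,t+c}\,d\nu$. Since $p(\lambda)/(\theta_1-\lambda)$ is a polynomial of degree $m-1$, orthogonality gives $\int\lambda p^2/(\theta_1-\lambda)\,d\nu=0$.

Write $x=c\lambda$. For $0<\lambda<\theta_1$ we have $0\leqslant p\leqslant e^{-x}$ and $\lambda p/(\theta_1-\lambda)\leqslant\lambda/\theta_1\leqslant x$. Hence
\[
\int_{\lambda>\theta_1}p^2\,d\nu\leqslant\int_{\lambda>\theta_1}\frac{\lambda p^2}{\lambda-\theta_1}\,d\nu
=\int_{\lambda<\theta_1}\frac{\lambda p^2}{\theta_1-\lambda}\,d\nu\leqslant\int_{\lambda<\theta_1}xe^{-x}\,d\nu .
\]
The function $(1+t\lambda/8)^{-2}$ is nonincreasing and dominates $\psi_{s,t}$. It follows that
\[
\int\psi_{s,t}p^2\,d\nu\leqslant\int_{\lambda<\theta_1}\Big(1+\frac{t\lambda}8\Big)^{-2}\Big(\frac{8s\lambda}{1+8s\lambda}e^{-2x}+xe^{-x}\Big)d\nu .
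\]
The ratio of the last integrand to $\psi_{s+c,t+c}$ is at most
\[
\Big(1+\frac x8\Big)^2\Big[\Big(1-\frac w{1+8s\lambda}\Big)e^{-2x}+\Big(x+\frac w8\Big)e^{-x}\Big].
\]
Now $(1+x/8)^2\leqslant e^{x/4}$. Also, $1/(1+y)\geqslant(7-y)/16$ for $y\geqslant0$, and $ws\lambda\leqslant x$, so that $w/(1+8s\lambda)\geqslant7w/16-x/2$. It therefore remains to prove
\[
\Big(1+\frac x2-\frac{7w}{16}\Big)e^{-x}+x+\frac w8\leqslant\Big(1-\frac w8\Big)e^{3x/4},\qquad x\geqslant0,\quad 0\leqslant w\leqslant1 .
\]
Both sides are affine in $w$. For $w=0$ the left side is at most
\[
e^{-x/2}+x\leqslant1+x/2+x^2/8\leqslant e^{x/2}.
\]
For $w=1$ it is at most $x+11/16$, and
\[
\frac78e^{3x/4}-x-\frac{11}{16}\geqslant\frac3{16}-\frac{11}{32}x+\frac{63}{256}x^2>0,
\]
because the discriminant is $(121-189)/1024<0$.
\end{proof}

\begin{lem}\label{Lem2}
In the setting of Lemma \ref{Lem1}, let $\widehat A\in\mathbb C^{n\times n}$ and $\omega\in\mathbb C$ satisfy
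\[
\|H^{-1/2}\widehat AH^{-1/2}-I\|\leqslant\varrho,\qquad|\omega-1|\leqslant\varrho,\qquad 0<\varrho\leqslant\tfrac14 .
\]
There is an absolute constant $C$ such that, for $s>0$ and $0\leqslant t\leqslant s$,
\[
\Phi_{s,t}(\widehat A;r-\omega\widehat Az)\leqslant\Big(1-\frac w8\Big)\Phi_{s+c,t+c}(\widehat A;r)+C\varrho\,a\,|r|_{t+c}\,|r|_{s+c},
\]
where $w=c/(s+c)$ and $a=c/(t+c)$.
\end{lem}
\begin{proof}
Put $s'=s+c$ and $t'=t+c$. For complex $\zeta$ with $|\zeta|\leqslant1/(2\varrho)$, let
\[
X=H+\zeta(\widehat A-H),\qquad G_\tau=(X+\tau^{-1}I)^{-1},\qquad R_\tau=(I+\tau X)^{-1}.
\]
We have $\|H^{-1/2}XH^{-1/2}-I\|\leqslant1/2$. With $P=H+\tau^{-1}I$, the Neumann series gives $\|P^{1/2}G_\tau P^{1/2}\|\leqslant2$. Consequently
\begin{equation}\label{G}
|f^*G_\tau g|\leqslant2|f|_\tau|g|_\tau,\qquad \|G_\tau g\|,\ \|G_\tau^*g\|\leqslant2\sqrt\tau\,|g|_\tau ,
\end{equation}
and $\|G_\tau g\|_H\leqslant2|g|_\tau$. Since $I-R_\tau=XG_\tau$, we also get
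\begin{equation}\label{R}
|g-R_\tau g|_\infty\leqslant3|g|_\tau,\qquad|R_\tau g|_{\tau'}\leqslant4|g|_{\tau'}\quad(\tau\leqslant\tau'\leqslant\infty).
\end{equation}

Define
\begin{gather*}
v(\zeta)=R_{t/8}\big(r-(1+\zeta(\omega-1))Xz\big),\qquad \tilde v(\zeta)=R_{t'/8}\,r,\\
F(\zeta)=v(\bar\zeta)^*G_{8s}\,v(\zeta)-\Big(1-\frac w8\Big)\tilde v(\bar\zeta)^*G_{8s'}\,\tilde v(\zeta).
\end{gather*}
The function $F$ is holomorphic on the disc, and $F(0)\leqslant0$ by Lemma \ref{Lem1}(iii). The quantity to be bounded is $\re F(1)$. The Schwarz lemma gives $|F(1)-F(0)|\leqslant4\varrho\sup|F|$. So it is enough to prove that
\begin{equation}\label{F}
|F(\zeta)|\lesssim a\,|r|_{t'}|r|_{s'}\qquad\text{for }|\zeta|\leqslant1/(2\varrho).
\end{equation}

We first compare $v$ and $\tilde v$. The identity $R_{t/8}-R_{t'/8}=aR_{t/8}(I-R_{t'/8})$ and \eqref{R} give
\[
|(R_{t/8}-R_{t'/8})r|_\infty\leqslant12a|r|_{t'} .
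\]
If $t\geqslant c$, then $R_{t/8}Xz=(8/t)(z-R_{t/8}z)$. By \eqref{R} and Lemma \ref{Lem1}(ii),
\[
|R_{t/8}Xz|_\infty\leqslant72\,(c/t)\,|r|_t\lesssim a|r|_{t'} .
\]
If $t<c$, then $a>1/2$, and by \eqref{R} and Lemma \ref{Lem1}(i),
\[
|R_{t/8}Xz|_\infty\leqslant6\|z\|_H\lesssim a|r|_{t'} .
\]
Thus, throughout the disc,
\begin{equation}\label{v}
|v-\tilde v|_\infty\lesssim a|r|_{t'},\qquad |\tilde v|_{8s'}+|v|_{8s'}\lesssim|r|_{s'} .
\end{equation}

Next we have
\begin{equation}\label{GG}
|f^*(G_{8s'}-G_{8s})g|\leqslant8w\,|f|_{8s'}|g|_{8s'} .
\end{equation}
For $w\geqslant1/2$ this follows from the first bound in \eqref{G}. For $w<1/2$ we have $s'<2s$, and it follows from the second bound and the identity $G_{8s'}-G_{8s}=\frac w{8s}G_{8s}G_{8s'}$.

In the first term of $F$, replace $v$ by $\tilde v$ and then $G_{8s}$ by $G_{8s'}$. By \eqref{G}, \eqref{v} and \eqref{GG},
\[
|F(\zeta)|\lesssim a|r|_{t'}|r|_{s'}+w|r|_{s'}^2 .
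\]
Finally, \eqref{norms} gives $w|r|_{s'}\leqslant(c/\sqrt{s't'})\,|r|_{t'}\leqslant a|r|_{t'}$. This proves \eqref{F}.
\end{proof}

Let $c_k$ be the number \eqref{time} for the $k$th half-step of the ITTSCSP method. The Ritz values are at most $L$, so
\[
\ell c_k\geqslant\min\{1,m_k/\kappa\}\geqslant1/\kappa .
\]

\begin{thm}\label{Thm1}
There are absolute constants $\delta_0\in(0,1/16]$ and $C,\gamma>0$ with the following property. If $\delta\leqslant\delta_0$, then for every initial guess and all inner counts $m_k\geqslant1$,
\[
\|r_N\|_{H_1^{-1}}\leqslant C\exp\Big(-\gamma\ell\sum_{k<N}c_k\Big)\|r_0\|_{H_1^{-1}},\qquad N\geqslant0 .
\]
In particular, the ITTSCSP method converges.
\end{thm}
\begin{proof}
For $x\neq0$, the argument of $\omega_jx^*Ax=x^*H_jx+ix^*K_jx$ is at most $\arctan\delta$ in modulus. Therefore
\begin{equation}\label{equiv}
|\omega_1-\omega_2|\leqslant2\delta,\qquad (1+\delta^2)^{-1/2}H_1\preceq H_2\preceq(1+\delta^2)^{1/2}H_1 .
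\end{equation}
Put $\widehat A=\omega_1A$. A half-step reads $r_{k+1}=r_k-(\omega_j/\omega_1)\widehat Az_k$, and Lemma \ref{Lem2} applies to it with $H=H_j$ and $\varrho=3\delta_0$. By \eqref{equiv}, we may use the norms $|\cdot|_t$ defined by $H_1$ in all half-steps, at the cost of an absolute factor.

Write $\Phi_{s,t}(r)$ for $\Phi_{s,t}(\widehat A;r)$. Since $\widehat A=H_1+iK_1$ and $\sigma_1\leqslant1$, the number $\re g^*(\widehat A+\tau^{-1}I)^{-1}g$ lies between $\frac12|g|_\tau^2$ and $|g|_\tau^2$. Together with \eqref{R}, this gives
\begin{equation}\label{Phi}
\Phi_{s,0}(r)\geqslant\tfrac12|r|_s^2,\qquad0\leqslant\Phi_{s,t}(r)\leqslant16|r|_\infty^2 .
\end{equation}

Normalize $|r_0|_\infty=1$ and let $\gamma_0=1/32$. We claim that, for an absolute constant $C_0\geqslant1$ and all $s>0$,
\begin{equation}\label{claim}
|r_N|_s\leqslant C_0e^{-\gamma_0\Lambda(N,s)},\qquad\Lambda(N,s)=\sum_{k<N}\frac{c_k}{s+c_k+\dots+c_{N-1}} .
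\end{equation}
This is clear for $N=0$. Assume it for all smaller indices, fix $s$, and put
\[
t_k=c_k+\dots+c_{N-1},\qquad t_N=0,\qquad a_k=\frac{c_k}{t_k},\qquad w_k=\frac{c_k}{s+t_k}.
\]
For $k<N$ we have $0<w_k\leqslant a_k\leqslant1$ and
\[
\Lambda(k,t_k)=\sum_{j<k}a_j,\qquad\Lambda(k,s+t_k)=\sum_{j<k}w_j .
\]
Let $\phi_k=\Phi_{s+t_k,t_k}(r_k)$. We apply Lemma \ref{Lem2} and bound its error term by the induction hypothesis at the two scales $t_k$ and $s+t_k$. This yields
\[
\phi_{k+1}\leqslant e^{-4\gamma_0w_k}\phi_k+C\delta_0C_0^2\,a_k\exp\Big(-\gamma_0\sum_{j<k}(a_j+w_j)\Big).
\]
Solving this recursion and using \eqref{Phi}, we obtain
\[
\tfrac12|r_N|_s^2\leqslant e^{-2\gamma_0\Lambda(N,s)}\big(16+C\delta_0C_0^2e^{2\gamma_0}\Sigma\big),
\]
where
\[
\Sigma=\sum_{k<N}a_k\exp\Big(-2\gamma_0\sum_{k<j<N}w_j-\gamma_0\sum_{j<k}(a_j-w_j)\Big).
\]
Splitting $a_k=w_k+(a_k-w_k)$ gives
\[
\Sigma\leqslant\sum_{k<N}w_k\exp\Big(-2\gamma_0\sum_{k<j<N}w_j\Big)+\sum_{k<N}(a_k-w_k)\exp\Big(-\gamma_0\sum_{j<k}(a_j-w_j)\Big).
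\]
For numbers $x_k\in[0,1]$ and $g>0$, comparison with an integral shows that $\sum_kx_k\exp(-g\sum_{j<k}x_j)\leqslant e^g/g$. We apply this to both sums, the first in reverse order, and find $\Sigma\lesssim1$. Hence
\[
|r_N|_s^2\leqslant C_1(1+\delta_0C_0^2)e^{-2\gamma_0\Lambda(N,s)},
\]
with an absolute constant $C_1\geqslant1$ that depends on neither $C_0$ nor $\delta_0$. The choices $C_0^2=2C_1$ and $\delta_0=\min\{1/16,C_0^{-2}\}$ complete the induction.

Now take $s=1/\ell$. Then $|r_N|_\infty\leqslant\sqrt2\,|r_N|_s$. As $c_k\leqslant s$, we have $\ln\frac{s+t_k}{s+t_{k+1}}\leqslant2w_k$, and so $\Lambda(N,s)\geqslant\frac12\ln(1+\ell t_0)$. Thus \eqref{claim} gives
\[
|r_N|_\infty\leqslant\sqrt2\,C_0\Big(1+\ell\sum_{k<N}c_k\Big)^{-1/64}|r_0|_\infty .
\]
The argument applies to any run of consecutive half-steps. Choose an absolute constant $Q$ with $\sqrt2\,C_0(1+Q)^{-1/64}\leqslant1/2$. Since $\ell c_k\leqslant1$, the first $N$ half-steps split into runs with $Q\leqslant\ell\sum c_k\leqslant Q+1$, followed by one shorter run. Each complete run at least halves the norm, and the last run multiplies it by at most $\sqrt2\,C_0$. The theorem follows with $\gamma=(\ln2)/(Q+1)$.
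\end{proof}

\begin{rem}
For the parameters $\alpha^*,\beta^*$, the hypothesis of Theorem \ref{Thm1} is $\rho(\mathcal G_{\alpha^*,\beta^*})\leqslant\delta_0^2$. The theorem also covers preconditioned CG when both subsystems use the same fixed SPD preconditioner $P$. Indeed, the congruence $A\mapsto P^{-1/2}AP^{-1/2}$ leaves $\sigma_1$ and $\sigma_2$ unchanged. In that case $\ell$ and $L$ refer to the preconditioned matrices.
\end{rem}

\section{ITTSCSP with a fixed inner tolerance}\label{Sec3}

Theorem \ref{Thm1} gives fast convergence when the time steps $c_k$ are long. Under a tolerance, very short time steps also force fast convergence. Together these two facts give the upper bound.

\begin{thm}\label{Thm2}
Let $\delta\leqslant\delta_0$ and $0<\epsilon\leqslant1/4$. If every inner solve meets the tolerance $\epsilon$, then
\[
\|r_N\|\leqslant C'\sqrt\kappa\,\exp\Big(-\frac{\gamma'N}{1+\delta^2\epsilon^2\kappa}\Big)\|r_0\|,\qquad N\geqslant0,
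\]
where $C',\gamma'>0$ are absolute constants.
\end{thm}
\begin{proof}
Let $d_k=\|z_k\|_{H_j}$, where $j$ belongs to the $k$th half-step. We have
\[
r_{k+1}=(r_k-H_jz_k)-iK_jz_k,\qquad \|K_jz_k\|_{H_j^{-1}}\leqslant\delta d_k .
\]
By Lemma \ref{Lem1}(i), \eqref{norms} and \eqref{equiv}, it follows that
\[
\|r_{k+1}\|\leqslant\epsilon\|r_k\|+\delta\sqrt L\,d_k,\qquad d_{k+1}\leqslant\sqrt{2c_{k+1}}\,\epsilon\|r_k\|+2\delta d_k .
\]
Put $M_k=\|r_k\|+8\delta\sqrt L\,d_k$. As $\delta\leqslant1/16$ and $\epsilon\leqslant1/4$, we get
\[
\|r_{k+1}\|\leqslant M_k,\qquad M_{k+1}\leqslant\Big(\frac14+12\delta\epsilon\sqrt{Lc_{k+1}}\Big)M_k .
\]
Moreover $d_0\leqslant\|r_0\|/\sqrt\ell$, so $M_0\leqslant2\sqrt\kappa\,\|r_0\|$.

Let $N\geqslant1$ and let $\bar c$ be the mean of $c_1,\ldots,c_N$. The arithmetic--geometric mean inequality and the concavity of the square root give
\[
M_N\leqslant\Big(\frac14+12\delta\epsilon\sqrt{L\bar c}\Big)^NM_0 .
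\]
If $\ell\bar c\leqslant48^{-2}(1+\delta^2\epsilon^2\kappa)^{-1}$, the bracket is at most $1/2$, and $\|r_{N+1}\|\leqslant2^{1-N}\sqrt\kappa\,\|r_0\|$. Otherwise, Theorem \ref{Thm1} gives
\[
\|r_{N+1}\|\leqslant C\sqrt\kappa\,\exp\Big(-\frac{\gamma N}{48^2(1+\delta^2\epsilon^2\kappa)}\Big)\|r_0\| .
\]
Theorem \ref{Thm1} also bounds $\|r_1\|$, and the result follows on adjusting the constants.
\end{proof}

For the lower bound we use the following recipe. Let $H$ be SPD, and let $B$ be real symmetric with extreme eigenvalues $\pm\|B\|$, where $\|B\|<1$. Set
\begin{equation}\label{recipe}
W=\tfrac1{\sqrt2}H^{1/2}(I-B)H^{1/2},\qquad T=\tfrac1{\sqrt2}H^{1/2}(I+B)H^{1/2}.
\end{equation}
Both matrices are SPD and $\mu_1\mu_n=1$, so $\alpha^*=\beta^*=1$. For these parameters $H_1=H_2=H$, $\sigma_1=\sigma_2=\|B\|$ and $\rho(\mathcal G_{1,1})=\|B\|^2$. If $p$ is the CG residual polynomial of the $k$th half-step, then the vectors $y_k=H^{-1/2}r_k$ satisfy
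\begin{equation}\label{y}
y_{k+1}=p(H)y_k-iB\,(I-p(H))\,y_k .
\end{equation}
Any initial residual is obtained by taking $u_0=0$ and $b=r_0$.

In the next construction, most of the Euclidean norm of the residual lies on the largest eigenvalue of $H$. CG removes this component and is stopped after one further step. The matrix $B$ then restores the component, and the process repeats.

\begin{thm}\label{Thm3}
Let $0<\delta<1$, $0<\epsilon\leqslant1/4$ and $\delta^2\epsilon^2\kappa\geqslant50$. There are SPD matrices $W,T\in\mathbb R^{3\times3}$ and a vector $b\neq0$ with the following properties. The condition number of $W+T$ is $\kappa$, and $\alpha^*=\beta^*=1$. For these parameters $\sigma_1=\sigma_2\leqslant\delta$, but the ITTSCSP method with $u_0=0$ and the standard rule satisfies
\[
\|r_N\|=\lambda^N\|r_0\|\quad\text{for all }N\geqslant0,\qquad\text{where}\quad\lambda\geqslant1-\frac{26}{\delta^2\epsilon^2\kappa}.
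\]
\end{thm}
\begin{proof}
\emph{Step 1: the inner system.} Let $M=25/(\delta\epsilon)^2\geqslant400$ and $d=1-M/\kappa\in[\frac12,1)$. Put
\[
H=\diag(x_1,x_2,x_3)=\diag(1-d,\ 1+d,\ M).
\]
Its condition number is $\kappa$. For $0<h\leqslant1$, set
\[
\theta=M-h,\qquad p(x)=(1-x)(1-x/\theta),\qquad p_j=p(x_j).
\]
Explicitly,
\[
p_1=d\Big(1-\frac{x_1}\theta\Big),\qquad p_2=-d\Big(1-\frac{x_2}\theta\Big),\qquad p_3=\frac{(M-1)h}\theta ,
\]
so that $1/4<-p_2<p_1<1$ and $0<p_3\leqslant1$. Let
\[
(D_1,D_2,D_3)=(x_3-x_2,\ x_1-x_3,\ x_2-x_1),\qquad\nu_j=D_j/p_j>0 .
\]
Take any vector $r$ whose entries have squared moduli $\nu_1,\nu_2,\nu_3$. Since $\sum D_j=\sum D_jx_j=0$, the vector $p(H)r$ is orthogonal to $r$ and $Hr$. It is therefore the second CG residual $\hat r_2$, and
\begin{equation}\label{res2}
\|\hat r_2\|^2=\sum_jD_jp_j=\frac{(x_2-x_1)(x_3-x_1)(x_3-x_2)}\theta\leqslant2M .
\end{equation}
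As $h\to0$ we have $\nu_3\to\infty$, so $\|\hat r_2\|/\|r\|\to0$. At $h=1$ all $|p_j|$ exceed $1/4$, and so does this ratio. By continuity we can fix $h\in(0,1)$ with $\|\hat r_2\|=\epsilon\|r\|$.

\emph{Step 2: the standard rule stops after two steps.} Let $\pi_m$ be the monic orthogonal polynomials for the weights $\nu_j$ at the points $x_j$. The $m$th CG residual is $\hat r_m=\pi_m(H)r/\pi_m(0)$. Here $\pi_2=(x-1)(x-\theta)$ and $\pi_3=((x-1)^2-d^2)(x-M)$. Division of $\pi_3$ by $\pi_2$ gives the three-term recurrence
\[
\pi_3=(x-1-h)\pi_2-g\pi_1,\qquad g=d^2+h(\theta-1),\qquad \pi_1=x-1-\frac{d^2(M-1)}g .
\]
Hence $g=\|\pi_2(H)r\|^2/\|\pi_1(H)r\|^2$. Also
\[
g|\pi_1(0)|=d^2M+h(\theta-1)\leqslant\theta(d^2+h),\qquad (d^2+h)^2\leqslant d^2+3h<g .
\]
It follows that
\[
\frac{\|\hat r_2\|}{\|\hat r_1\|}=\frac{\sqrt g\,|\pi_1(0)|}\theta\leqslant\frac{d^2+h}{\sqrt g}<1 .
\]
So the first CG iterate does not meet the tolerance, and the second does.

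\emph{Step 3: the matrix $B$.} Let $y=H^{-1/2}r$. Its entries have squared moduli $w_j=\nu_j/x_j$. Put $q_j=1-p_j>0$ and
\[
\xi=\frac{w_2q_2p_2+w_3q_3p_3}{w_2q_2+w_3q_3}.
\]
Since $(1-p(x))/x$ has degree one, orthogonality gives $\sum_jw_jq_jp_j=0$. The numerator of $\xi$ is therefore $-w_1q_1p_1<0$, and $-p_1<p_2\leqslant\xi<0$. We can thus choose $\zeta\in\mathbb C$ with $\re\zeta=\xi$ and $|\zeta|=p_1$.

Let $v,f\in\mathbb C^2$ consist of the last two entries of $(I-p(H))y$ and of $i(\zeta I-p(H))y$, respectively. The number
\[
v^*f=i\sum_{j=2,3}w_jq_j(\zeta-p_j)
\]
is real by the choice of $\xi$. Hence a multiple of a Householder reflection gives a Hermitian matrix $B'$ with $B'v=f$ and eigenvalues $\pm\|f\|/\|v\|$. A diagonal unitary change of coordinates makes $B'$ real, and it changes neither $H$ nor the moduli of the entries of $r$. Set $B=0\oplus B'$ and $b=r$, and define $W,T$ by \eqref{recipe}.

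By \eqref{y}, the first half-step maps $y$ to $\Omega y$, where $\Omega=\diag(p_1,\zeta,\zeta)$. This matrix commutes with $H$ and $B$, and its diagonal entries all have modulus $p_1$. So every half-step stops after two CG steps with the same polynomial $p$, and $r_N=\Omega^Nr_0$. We may take
\[
\lambda=p_1=(1-x_1)\Big(1-\frac{x_1}\theta\Big)\geqslant1-\frac M\kappa\Big(1+\frac1\theta\Big)\geqslant1-\frac{26}{\delta^2\epsilon^2\kappa}.
\]

\emph{Step 4: the norm of $B$.} Since $|p_2|\leqslant1-x_1/M$, we have $\nu_2\geqslant M$ and $w_2\geqslant M/2$. By \eqref{res2}, $\epsilon^2\nu_3\leqslant2M$. Therefore $w_3/w_2\leqslant4/(M\epsilon^2)$.

As $q_3\leqslant1$ and $p_3-p_2\leqslant q_2$, we have $\xi-p_2\leqslant w_3/w_2$. Also $p_1-|p_2|=2d^2/\theta$. Hence
\[
|\zeta-p_2|^2=p_1^2-p_2^2+2|p_2|(\xi-p_2)\leqslant\frac4\theta+\frac{2w_3}{w_2},\qquad|\zeta-p_3|^2\leqslant4 .
\]
Finally $\|v\|^2\geqslant w_2$, and so
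\[
\|B\|^2=\frac{\|f\|^2}{\|v\|^2}\leqslant\frac4\theta+\frac{6w_3}{w_2}\leqslant\frac{25}{M\epsilon^2}=\delta^2 .\qedhere
\]
\end{proof}

Let $q(\delta,\epsilon,\kappa)$ be the supremum of $\limsup_N\|r_N\|^{1/N}$ under the standard rule. It is taken over all systems \eqref{system}, initial guesses and parameters with $\sigma_1,\sigma_2\leqslant\delta$ and $L/\ell\leqslant\kappa$. Theorems \ref{Thm2} and \ref{Thm3} determine the order of $1-q$ in all three variables.

\begin{cor}\label{Cor1}
There is an absolute constant $\gamma''>0$ such that, for $0<\delta\leqslant\delta_0$, $0<\epsilon\leqslant1/4$ and $\delta^2\epsilon^2\kappa\geqslant50$,
\[
1-\frac{26}{\delta^2\epsilon^2\kappa}\leqslant q(\delta,\epsilon,\kappa)\leqslant1-\frac{\gamma''}{\delta^2\epsilon^2\kappa}.
\]
The same bounds hold if the parameters are restricted to $\alpha^*,\beta^*$.
\end{cor}

\begin{example}
Take $\delta=0.1$, $\epsilon=10^{-2}$ and $\kappa=10^{12}$ in Theorem \ref{Thm3}. A full exact iteration multiplies the residual by $-\|B\|^2\diag(0,1,1)$. So the TTSCSP method reduces its norm by a factor $10^6$ within three iterations. The ITTSCSP method needs more than $250{,}000$ full iterations.
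\end{example}

\begin{rem}
Theorem \ref{Thm2} cannot be deduced from the tolerance alone. In \eqref{recipe} take $H=\diag(1,\kappa)$ and $B=\delta(e_1e_2^T+e_2e_1^T)$. Consider an inner solver that leaves the residual $\epsilon\,e_1e_2^Tr_k$. It satisfies \eqref{tol}. The map $r_k\mapsto r_{k+1}$ is then linear with trace $i\delta\epsilon\sqrt\kappa$, so its spectral radius exceeds one when $\delta^2\epsilon^2\kappa>4$. This includes the whole range of Corollary \ref{Cor1}.
\end{rem}

\begin{rem}
If $WT=TW$, as in the first two test problems of \cite{SS}, then $\|K_jH_j^{-1}\|\leqslant\delta$. In that case \eqref{tol} gives $\|r_{k+1}\|\leqslant(\delta+\epsilon+\delta\epsilon)\|r_k\|$ for any inner solver. For small $\delta$ and $\epsilon$, slow convergence therefore requires matrices that do not commute.
\end{rem}

\section{Examples of divergence}\label{Sec4}

We now show that the hypothesis $\delta\leqslant\delta_0$ in Theorems \ref{Thm1} and \ref{Thm2} cannot be relaxed in either of two natural ways. First, for general parameters a small spectral radius is not enough.

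\begin{thm}\label{Thm4}
Let $0<\epsilon\leqslant1/4$, $0<\tau\leqslant1/10$ and $\alpha=\beta=3$. There are SPD matrices $W,T\in\mathbb R^{2\times2}$ with $\rho(\mathcal G_{3,3})\leqslant2\tau$, and an initial residual, for which every full ITTSCSP iteration under the standard rule multiplies the residual norm by more than $4/3$.
\end{thm}
\begin{proof}
Put
\[
f_0=\frac{12(1+\tau^2)}{9-16\tau^2}>\frac43,\qquad f_1=\frac{25\tau}{9-16\tau^2},\qquad d=-\frac{\epsilon f_1}{f_0}\in(-0.21\epsilon,0),
\]
and
\[
F=\begin{bmatrix}1&0\\\epsilon&d\end{bmatrix},\qquad X=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
W=\frac{F(I-3\tau X)F^T}{\sqrt{10}},\qquad T=\frac{F(3I+\tau X)F^T}{\sqrt{10}} .
\]
Then $H_1=\frac15F(3I-4\tau X)F^T$, $K_1=\frac15F(4I+3\tau X)F^T$, and
\[
H_2=FF^T=\begin{bmatrix}1&\epsilon\\\epsilon&\epsilon^2+d^2\end{bmatrix},\qquad K_2=\tau FXF^T=\tau\begin{bmatrix}0&d\\d&2\epsilon d\end{bmatrix}.
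\]
Since $X$ has the eigenvalues $\pm1$, we get $\rho(\mathcal G_{3,3})=\tau(4+3\tau)/(3-4\tau)\leqslant2\tau$.

Start from $r_0=e_2$. One CG step with $H_1$ leaves the relative residual
\[
\frac{3\epsilon-4\tau d}{3(\epsilon^2+d^2)-8\tau\epsilon d}\geqslant\frac3{4\epsilon}>\epsilon .
\]
So CG takes a second step, which is exact, and
\[
r_1=-iK_1H_1^{-1}e_2=-i(f_0I+f_1FXF^{-1})e_2=i(f_0/\epsilon)e_1 .
\]
For the right-hand side $e_1$, one CG step with $H_2$ gives $z=e_1$, with inner residual $-\epsilon e_2$. This meets the tolerance, and the new outer residual is $-(\epsilon+i\tau d)e_2$. Thus $r_2$ is a multiple of $r_0$, with a factor of modulus at least $f_0$, and the pattern repeats.
\end{proof}

Second, even for the parameters $\alpha^*,\beta^*$, the constant $\delta_0$ cannot exceed $2^{-1/5}\approx0.871$. The inner solves in this example meet the tolerance, as Theorem \ref{Thm2} requires, but they need not follow the standard rule.

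\begin{thm}\label{Thm5}
Let $2^{-1/5}<\delta<1$ and $\epsilon>0$. There are SPD matrices $W,T\in\mathbb R^{8\times8}$ with $\alpha^*=\beta^*=1$ and $\rho(\mathcal G_{1,1})=\delta^2$, an initial residual, and inner counts $m_k$, such that every inner solve meets the tolerance $\epsilon$ and the residuals are unbounded.
\end{thm}
\begin{proof}
\emph{Step 1: a real model.} Let $J(x_1,x_2)=(-x_2,x_1)$ and $E=\delta J\oplus0\oplus0\in\mathbb R^{4\times4}$. For an SPD matrix $H\in\mathbb R^{4\times4}$, apply \eqref{recipe} to
\[
H\oplus H\qquad\text{and}\qquad B=\begin{bmatrix}0&E\\-E&0\end{bmatrix}.
\]
The matrix $B$ is symmetric, with extreme eigenvalues $\pm\delta$. On vectors $(y,iy)$ with $y\in\mathbb R^4$, the half-step \eqref{y} with $m$ CG steps becomes
\[
y\longmapsto y-(I-E)x,
\]
where $x$ is the orthogonal projection of $y$ onto $\spn\{Hy,\ldots,H^my\}$. The relative inner residual is $\|y-x\|_H/\|y\|_H$. If CG is run to termination, the half-step is $y\mapsto Ey$, and it discards the components outside the plane $\Pi=\spn\{e_1,e_2\}$. We repeat the following cycle of five half-steps:
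\begin{center}
truncated, exact, truncated, exact, exact.
\end{center}

\emph{Step 2: truncation after one CG step.} Let $\xi=1-\delta+\delta^2$ and $\eta=\delta^2$, so that $\xi>\eta>0$. Put
\[
Z=\frac{\xi I-\eta J}{1+\delta^2},\qquad H_0=\begin{bmatrix}\xi&-\eta\\-\eta&\frac{(\xi+\eta)^2}{\xi-\eta}-\eta\end{bmatrix},\qquad v_1=\begin{bmatrix}1\\0\end{bmatrix},\qquad v_2=\begin{bmatrix}-1\\1\end{bmatrix}.
\]
The matrix $H_0$ is SPD by diagonal dominance. Direct computation shows that $H_0v_j=g_jZv_j$ with $g_j>0$, and that
\[
I-(I-\delta J)Z=\delta(I+J),\qquad v^TZv-\|Zv\|^2=\frac{\delta(1-\delta)}{1+\delta^2}\|v\|^2 .
\]
Consider
\[
P=\begin{bmatrix}H_0&h&0\\h^T&R&0\\0&0&1\end{bmatrix},\qquad h\in\mathbb R^2 .
\]
With $H=P$, $m=1$ and $y=v_j\in\Pi$, the component of $x$ in $\Pi$ is
\[
\frac{v_j^TZv_j}{\|Zv_j\|^2+(h^Tv_j/g_j)^2}\,Zv_j .
\]
We have $v_j^TZv_j>\|Zv_j\|^2$, and the numbers $h^Tv_1,h^Tv_2$ can be prescribed freely. So, for $\tau$ in a small closed interval $\mathcal I$ centred at $1$, we can choose $h$ continuously in $\tau$ so that these components are $Zv_1$ and $\tau Zv_2$. Fix $R$ so large that $P$ is SPD for all $\tau\in\mathcal I$.

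The first two half-steps of the cycle map $v_1$ to $\delta^2J(I+J)v_1=\delta^2v_2$. The whole cycle maps $v_1$ to
\begin{equation}\label{cycle}
-\delta^4\big((1-\tau+\tau\delta)I+\tau\delta J\big)v_2=\delta^4\begin{bmatrix}1-\tau+2\tau\delta\\\tau-1\end{bmatrix}.
\end{equation}
Since $2\delta^5>1$, we may shrink $\mathcal I$ so that the first entry exceeds one on $\mathcal I$. The second entry has opposite signs at the two endpoints.

\emph{Step 3: meeting the tolerance.} Now take $H=P+Mff^T$ with $f=e_1\sin\varphi+e_4\cos\varphi$, and use two CG steps in the truncated half-steps. Let $y$ range over a compact neighbourhood of $\{v_1,\delta^2v_2\}$ in $\Pi$ on which the first entry does not vanish. For fixed small $\varphi>0$, as $M\to\infty$,
\[
\frac{Hy}{Mf^Ty}\to f,\qquad Hy-\frac{H^2y}M\to P\big(y-(f^Ty)f\big)-(f^TPy)f,
\]
uniformly in $y$ and $\tau$. As $\varphi\to0$, these limits tend to the orthogonal vectors $e_4$ and $Py$. Since $y\perp e_4$, the projection $x$ tends to the one used in Step 2.

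Moreover, $y-x\perp Hy$ gives $M(f^Ty)\,f^T(y-x)=-(y-x)^TPy$. Hence, for fixed $\varphi$, the norm $\|y-x\|_H$ stays bounded as $M\to\infty$, while $\|y\|_H\to\infty$.

Choose $\varphi$ small and then $M$ large. Both truncated solves then meet the tolerance. The image of $v_1$ under the cycle lies in $\Pi$, depends continuously on $\tau$, and is uniformly close to \eqref{cycle}. By the intermediate value theorem, for some $\tau\in\mathcal I$ it equals $\lambda v_1$ with $\lambda>1$. Each further cycle multiplies the residual by $\lambda$.
\end{proof}

\section{Conclusion}\label{Sec5}

When the half-step factors are below an absolute constant, the conditions on the condition number and on the inner counts can be removed from the convergence theory of the ITTSCSP method. The speed of the exact method, however, cannot be guaranteed by a fixed tolerance. In the range of Corollary \ref{Cor1}, the worst-case asymptotic number of outer iterations per digit is of order $\delta^2\epsilon^2\kappa$, and systems of order three attain this order.

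The constant $\delta_0$ produced by our proof is very small, and we have not evaluated it. Its best value is at most $2^{-1/5}$ and remains unknown. We also leave open whether divergence can occur under the standard rule itself for the parameters $\alpha^*,\beta^*$.

\end{document}
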